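# Statistical inference for moving-average Lévy-driven processes with singular Gamma-kernels: the arithmetic of the minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax rates for the volatility, drift and jump intensity of a Lévy process that drives a moving average with kernel $t^{-\beta}e^{-\kappa t}$, $0<\beta<1/2$, observed at low frequency. They are powers of $(\log n)^{2b+1/2}$ if $\beta$ is a reduced fraction with numerator $b$, and powers of $\exp\sqrt{2\beta\log n}$ for almost every $\beta$. Independent observations with the same marginal law are strictly less informative.

## 1. Introduction

A Lévy process $L$ on $\mathbb R$ and a kernel $K$ generate the stationary moving average
$$Z_t=\int_{\mathbb R}K(t-r)\,dL_r .$$
A standard choice in turbulence and finance (see Barndorff-Nielsen and Schmiegel [1]) is the singular Gamma-kernel
$$K(t)=t^{-\beta}e^{-\kappa t}\,1_{\{t>0\}},\qquad 0<\beta<1/2,\quad \kappa>0. \tag{1}$$

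Belomestny, Orlova and Panov [2] estimate the triplet of $L$ from $n$ low-frequency observations for a family of bounded kernels. When the Lévy density has $s$ bounded derivatives, their rates for the volatility, drift and intensity are $U^{-(s+3)}$, $U^{-(s+2)}$ and $U^{-(s+1)}$, where $U=\sqrt{\log n}$. The same rates hold when $L$ itself is observed [4]. The Mellin estimator of Belomestny, Panov and Woerner [3] also has logarithmic rates, and the polynomial rates of Glück, Roth and Spodarev [7] concern pure-jump drivers. All these estimators use only a one-dimensional marginal law. Joint characteristic functions have been used for parametric models [9].

The kernel (1) is mentioned in [2], but not analysed there. It magnifies a small jump that falls just before an observation time. Does this help to separate the small jumps from the Brownian part?

We show that it does, by an amount that depends on the arithmetic of $\beta$. For almost every $\beta$, the minimax rates are faster than every power of $\log n$ and slower than every power of $n$. The closest precedent known to us for such an effect is boxcar deconvolution (Johnstone and Raimondo [8]), where Diophantine approximation controls small Fourier coefficients. Here it controls the density of a set of Müntz exponents.

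Section 2 specifies the model, and Section 3 explains the mechanism. Section 4 defines the estimator. The upper and lower bounds are stated in Section 5, illustrated in Section 6 and proved in Section 7.

## 2. Set-up

The kernel (1) is known, and $p:=1/\beta>2$. The characteristic exponent of $L$ is
$$\psi(y)=i\gamma y-\tfrac12\sigma^2y^2+\int(e^{iyx}-1)\,\nu(x)\,dx .$$
We estimate $\theta_0=\lambda=\int\nu$, $\theta_1=\gamma$ and $\theta_2=\sigma^2$ over the class used in [2]: for an integer $s\ge1$,
$$\mathcal T_s=\Big\{(\gamma,\sigma,\nu):\ 0<\sigma<\sigma^\circ,\ \int x^2\nu(x)\,dx\le R,\ \|\nu^{(s)}\|_\infty\le R\Big\}.$$
By Taylor's formula and the equivalence of norms on polynomials, $\nu,\dots,\nu^{(s-1)}$ are uniformly bounded on this class. Hence so is $\lambda$.

We observe $Z_\Delta,\dots,Z_{n\Delta}$ with $\Delta$ fixed. Rescaling time changes $\kappa$, the parameters and the bounds in $\mathcal T_s$ only by constant factors, so we take $\Delta=1$. Put $f_{u,v}(t)=uK(t)+vK(t+1)$. The pair $(Z_0,Z_1)$ has characteristic function $\Phi=e^\Psi$, where
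$$\Psi(u,v)=G(u,v)+\int_0^1\psi(vK(t))\,dt,\qquad G(u,v)=\int_0^\infty\psi(f_{u,v}(t))\,dt. \tag{2}$$

We write $\hat f(y)=\int e^{iyx}f(x)\,dx$. Positive constants $c,C$ may change from line to line, but depend neither on $n$ nor on the triplet.

## 3. Main idea

The Gaussian factor limits the usable arguments of $\Phi$ to order $\sqrt{\log n}$. Since $K$ is unbounded, however, (2) involves $\psi$ at all frequencies. For large $y$, the equation $f_{u,v}(t)=y$ has the solution
$$t=\sum_{k\ge1,\ l\ge0}c_{kl}\,u^{kp}v^l\,y^{-kp-l}, \tag{3}$$
and no coefficient vanishes (Lemma 1). So the high frequencies of $\psi$ are seen through its Mellin transform at the points of
$$\Lambda=\{kp+l:\ k\ge1,\ l\ge0\}.$$
The parameter $\theta_j$ is, up to a factor, the residue of this transform at $j$.

This leads to an extrapolation problem. Call $F$ *$(N,x_0)$-admissible* if it is holomorphic with $|F|\le1$ on the half-plane $\operatorname{Re}z\ge-x_0$, and $|F|\le e^{-N}$ on $\Lambda$. Define
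$$\mathcal E_j(N,x_0)=\sup\{|F(j)|:\ F\text{ is }(N,x_0)\text{-admissible}\}.$$
We reduce both statistical bounds to this quantity, with $N\approx\frac12\log n$ and $x_0\approx s+1$, and evaluate it in Lemma 3. The set $\Lambda$ has about $bx$ points below $x$ if $\beta$ is a reduced fraction with numerator $b$. It has about $\beta x^2/2$ such points if $\beta$ is irrational. The marginal law, which corresponds to $v=0$, sees only the points $kp$.

## 4. Estimation procedure

We use the minimum distance principle of Neumann and Reiß [10], applied to pairs.

**Step 1: estimation of $\Phi$.** Set
$$\Phi_n(u,v)=\frac1{n-1}\sum_{m=1}^{n-1}e^{i(uZ_m+vZ_{m+1})}.$$

**Step 2: estimation of the triplet.** Choose a triplet in $\mathcal T_s$ whose function $\Phi$ minimises
$$\sup_{u^2+v^2\le\log n}|\Phi_n(u,v)-\Phi(u,v)|$$
up to $1/n$. By separability, it can be chosen measurably from a countable subset. Denote its parameters by $\theta_{0,n},\theta_{1,n},\theta_{2,n}$.

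## 5. Error bounds

Define
$$V_n=\begin{cases}(\log n)^{2b+1/2},&\beta=b/d\text{ in lowest terms},\\[2pt] \exp\sqrt{2\beta\log n},&\beta\text{ irrational}.\end{cases}$$
Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. For irrational $\beta$, the upper bound needs the condition
$$\log\big(1/\langle kp\rangle\big)=o(k^2),\qquad k\to\infty. \tag{D}$$
It holds for every irrational that is not a Liouville number, and so for almost every $\beta$.

**Theorem 1.** *Let $\beta$ be rational or satisfy (D). Then for $j=0,1,2$ and every $\varepsilon>0$,*
$$\lim_{n\to\infty}\ \sup_{\mathcal T_s}\ \mathbb P\big\{|\theta_{j,n}-\theta_j|\ge V_n^{-(s+1+j)+\varepsilon}\big\}=0 .$$

The exponents cannot be improved, even by estimators that use the whole joint law of the sample.

**Theorem 2.** *For every $\beta\in(0,1/2)$, $j=0,1,2$ and $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\breve\theta}\ \sup_{\mathcal T_s}\ \mathbb P\big\{|\breve\theta-\theta_j|\ge V_n^{-(s+1+j)-\varepsilon}\big\}\ge\tfrac12 ,$$
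*where the infimum is over all estimators based on $Z_1,\dots,Z_n$.*

**Theorem 3.** *If one observes instead $n$ independent copies of $Z_0$, the lower bound of Theorem 2 holds with $(\log n)^{2\beta+1/2}$ in place of $V_n$.*

Since $\beta<b$, the dependent sample is strictly more informative under the assumptions of Theorem 1. In particular, a comparison of one-dimensional marginals, as made in [2] for bounded kernels, does not give a valid lower bound for the kernel (1). Some condition like (D) is necessary in Theorem 1; see the remark at the end of the Appendix.

## 6. Example

The value $\beta=1/6$ corresponds to Kolmogorov's 2/3-law. For it, the optimal rates are, up to $(\log n)^{o(1)}$, the fifth powers of those in [2].

| $\beta$ | $V_n$ | bound of Theorem 3 |
|---|---|---|
| $1/6$ | $(\log n)^{5/2}$ | $(\log n)^{5/6}$ |
| $1/3$ | $(\log n)^{5/2}$ | $(\log n)^{7/6}$ |
| $2/5$ | $(\log n)^{9/2}$ | $(\log n)^{13/10}$ |
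| $\sqrt2-1$ | $\exp(0.91\ldots\sqrt{\log n})$ | $(\log n)^{1.32\ldots}$ |

These are asymptotic statements for fixed $\beta$. We make no claim about moderate sample sizes or about the cost of computing the estimator.

## 7. Proofs

### 7.1. Proof of Theorem 1

Fix $\delta\in(0,1/20)$ and put
$$N=(\tfrac12-\delta)\log n,\qquad \rho=1/\log N,\qquad D=N^{1/2+3\delta},$$
$$U=N^{1/2-\delta},\qquad U_1=N^{1/2-4\delta},\qquad U_2=N^{1/2-5\delta}.$$
A quantity is called *small* if its modulus is at most $e^{-N+o(N)}$, and *moderate* if it is at most $e^{o(N)}$, uniformly over the triplets.

**1. The stochastic error.** With probability tending to one, uniformly on $\mathcal T_s$,
$$\sup_{u^2+v^2\le\log n}|\Phi_n-\Phi|\le n^{-1/2}\log^2n .$$
Indeed, a change of drift multiplies $\Phi_n$ and $\Phi$ by the same unimodular factor, so we may assume $\mathbb EL_1=0$. Truncating $K$ at $C\log n$ changes each $Z_m$ by at most $1/n$ in $L^1$. The truncated pairs split into $O(\log n)$ i.i.d. subsequences. Apply Hoeffding's inequality to each subsequence, and a union bound over a grid of mesh $1/n$. Between grid points, use that the Lipschitz constant of $\Phi_n-\Phi$ has bounded expectation.

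We also have $|\Phi(u,v)|\ge e^{-C(u^2+v^2)}$. From now on, $\psi,\Psi,G$ denote the *differences* of these functions for the estimated and the true triplet. Let $\eta$ be the difference of the Lévy densities, and $\bar\theta_j=\theta_{j,n}-\theta_j$. On the above event, taking continuous logarithms gives
$$|\Psi(u,v)|\le e^{-N}\qquad\text{for }u^2+v^2\le4U^2 . \tag{4}$$
The rest of the proof is deterministic. Since $\Psi(1,0)=i\bar\theta_1\int K+O(1)$, we have $|\bar\theta_1|\le C$. Hence $|\Psi(u,v)|\le C(1+u^2+v^2)$ everywhere.

**2. Removing the large jumps.** Let $0\le\chi\le1$ be an even function of Gevrey order $1+\delta$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\chi_1(x)=\chi(x/2)-\chi(x)$.

Suppose that $h$ is holomorphic in a fixed double sector $|\operatorname{Im}x|<c|\operatorname{Re}x|$, with $|h(x)|\le C\log(2+N|x|)$ there. We claim that
$$\int h(x)\,\big(1-\chi(x/D)\big)\,\eta(x)\,dx\quad\text{is small}. \tag{5}$$

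The ratio $K(t+1)/K(t)=e^{-\kappa}(t/(t+1))^\beta$ has positive derivative. So $(x,t)\mapsto x(K(t),K(t+1))$ is an analytic diffeomorphism from $\{x\neq0,\ t>0\}$ onto an open cone. For $D\le r\le e^N$, define $\varphi$ on this cone by
$$\varphi\big(xK(t),xK(t+1)\big)=h(rx)\chi_1(x)\chi_1(t),$$
and by zero elsewhere. This is a Gevrey function with fixed compact support and with Gevrey norm $O(N)$. Therefore (see [12]) $\varphi(\mathbf y)=\int e^{i\mathbf u\cdot\mathbf y}\check\varphi(\mathbf u)\,d\mathbf u$, with
$$|\check\varphi(\mathbf u)|\le CN\exp(-c|\mathbf u|^{1/(1+\delta)}).$$
As $\varphi$ vanishes near both axes, Fubini's theorem gives
$$\int\Psi(\mathbf u/r)\check\varphi(\mathbf u)\,d\mathbf u=\int_0^\infty\chi_1(t)\,dt\cdot\int h(x)\chi_1(x/r)\eta(x)\,dx .$$
The left side is $O(Ne^{-N})$, by (4) and because $(DU)^{1/(1+\delta)}/N\to\infty$. Sum over $r=2^mD\le e^N$, and bound the contribution of $|x|>e^N$ by the second moment. This proves (5).

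We apply (5) to $h=1$ and to
$$h(x)=\int_0^\infty(e^{ixf_{u,v}(t)}-1)\,dt,\qquad 0\le v\le u\le U .$$
To check the hypothesis, let $x>0$ and move the path to $t=\tau-ic\min(\tau,1)$, $\tau>0$. For small $c$, both $\arg K(t)$ and $\arg K(t+1)$ lie in $[0,\pi/4]$ between the two paths, which justifies the move. On the new path, $\arg K(t)\ge c'>0$ and $|K(t+1)|\le|K(t)|$. Hence $\arg f_{u,v}\in[c'',\pi/4]$ with $c''>0$. So $h$ extends to $|\arg x|<c''$, with
$$|h(x)|\le\int\min(2,2u|xK(t)|)\,|dt|\le C\log(2+N|x|).$$
The other half of the sector follows by conjugation.

Define $\psi_*$ and $G_*$ by replacing $\eta$ with $\eta_*=\chi(\cdot/D)\eta$. By (2), (4) and (5),
$$\bar\theta_0-\int\eta_*,\qquad G_*(u,0),\qquad G_*(u,v)-G_*(u',v)\qquad\text{are small} \tag{6}$$
whenever $u,u'\in[v,U]$ and $v\ge0$.

**3. The low frequencies.** Put
$$M(z)=\int_0^\infty K(t)^zdt=\Gamma(1-\beta z)(\kappa z)^{\beta z-1},$$
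$$d(z)=\frac{\sin(\pi\beta z)}{\pi}M(z)=\frac{(\kappa z)^{\beta z-1}}{\Gamma(\beta z)}.$$
By Stirling's formula, $|d(z)|\asymp|z|^{-1/2}(e\kappa/\beta)^{\beta\operatorname{Re}z}$ for $\operatorname{Re}z\ge1/2$. The Mellin–Barnes formula for $e^{-w}-1$ gives
$$E(w):=\int_0^\infty(e^{-wK(t)}-1)\,dt=\frac1{2\pi i}\int_{\operatorname{Re}z=1/2}\Gamma(-z)M(z)w^z\,dz .$$
The last integral converges absolutely for $|\arg w|\le\pi/2+\pi\beta$. Taking the difference below and moving the contour to the right, we get
$$E(we^{i\pi\beta})-E(we^{-i\pi\beta})=2\pi i\sum_{m\ge1}d(m)\frac{(-w)^m}{m!}.$$
This identity continues $E$ to the Riemann surface of the logarithm, with $|E(w)|\le C_\Theta e^{C|w|}$ for $|\arg w|\le\Theta$.

The same continuation applies to
$$G_*(u,0)=i\bar\theta_1M(1)u-\tfrac12\bar\theta_2M(2)u^2+\int E(-iux)\eta_*(x)\,dx .$$
If $\psi_*(y)=\sum_{m\ge1}\psi_my^m$, then
$$G_*(ue^{i\pi\beta},0)-G_*(ue^{-i\pi\beta},0)=2\pi i\sum_{m\ge1}d(m)\psi_mu^m . \tag{7}$$
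Since $DU_1=o(N)$, the function $G_*(u,0)$ is moderate for $|u|\le U_1$ and $|\arg u|\le\Theta$. By (6) and Lemma 2, the right side of (7) is small on $|u|=\rho U_1$. Cauchy's estimates and $d(m)\ge c^m$ then show that the function $g(y):=\psi_*(U_2y)$ satisfies
$$|g(y)|\le e^{-N+o(N)}\,y,\qquad 0\le y\le1. \tag{8}$$

**4. The Mellin transform on $\Lambda$.** Let $\omega(y)=1-\chi(2y)$ and
$$H(z)=\int_0^\infty g(y)\omega(y)y^{-z-1}dy,\qquad \operatorname{Re}z>2 .$$
Note that $|H(\mu)|\le CN2^\mu$ for $\mu\in\Lambda$. Let $0<v\le u\le c$. By (8), $G_*(U_2u,U_2v)$ differs by a small amount from
$$\widetilde G(u,v):=\int_0^\infty(g\omega)(f_{u,v}(t))\,dt=\sum_{k,l}c_{kl}\,(kp+l)H(kp+l)\,u^{kp}v^l .$$
The last equality is the substitution (3).

Put $u=(c_1x_1)^\beta$ and $v=c_1x_1x_2$, with a sufficiently small constant $c_1$. Then
$$\widetilde G(2^\beta u,v)-\widetilde G(u,v)=\sum_{k,l}(2^k-1)c_{kl}(kp+l)H(kp+l)\,(c_1x_1)^{k+l}x_2^l .$$
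This power series is moderate in the unit bidisc, and by (6) it is small on $(0,1)^2$. Applying Lemma 2 in each variable shows that it is small on the bidisc of radius $\rho$. Cauchy's estimates and the lower bound of Lemma 1 yield
$$|H(\mu)|\le e^{-N+o(N)}\rho^{-3\mu},\qquad \mu\in\Lambda . \tag{9}$$

**5. Extrapolation.** Write $g(y)=a_0+a_1y+a_2y^2+\hat\eta_*(U_2y)$, where
$$a_0=-\int\eta_*,\qquad a_1=iU_2\bar\theta_1,\qquad a_2=-\tfrac12U_2^2\bar\theta_2 .$$
Use the decomposition $\omega(y)=\sum_r\chi_1(y/r)$ over $r=\frac12,1,2,4,\dots$. It gives
$$H(z)=\sum_{j=0}^2\frac{a_j}{z-j}\int_0^\infty\omega'(y)y^{j-z}dy+\sum_r r^{-z}\int_0^\infty\hat\eta_*(U_2ry)\chi_1(y)y^{-z-1}dy .$$
We treat the last integral like the bias term in [2]. By Plancherel's identity, for $\operatorname{Re}z\ge-s-1$ it is at most
$$(U_2r)^{-s-1}\,\|\eta_*^{(s)}\|_\infty\,\big\|\big(\chi_1y^{-z-1-s}1_{\{y>0\}}\big)^{\wedge}\big\|_1\le C(U_2r)^{-s-1}(1+|z|)^2 .$$
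So $H$ continues meromorphically to $\operatorname{Re}z>-s-1$, with residue $a_j$ at $j$. For $\operatorname{Re}z\ge-s-1+\delta$, the sum over $r$ is at most $CU_2^{-s-1}(1+|z|)^22^{\operatorname{Re}z}$.

Put $A=\max_j|a_j|+U_2^{-s-1}$. By these bounds and (9), for a suitable $C$ and large $n$, the function
$$F(z)=\frac{z(z-1)(z-2)}{CA\,(z+s+2)^5}\,\rho^{3(z+s+1)}H(z)$$
is $((1-\delta)N,\,s+1-\delta)$-admissible. Evaluating it at $j$ and using Lemma 3(ii), we find
$$|a_j|\le CA\rho^{-3(s+3)}\,W\big((1-\delta)N\big)^{-(s+1+j-\delta)+o(1)},$$
with $W$ as in that lemma. The right side is $o(A)$, so $A\le2U_2^{-s-1}$. Together with (6), this gives
$$|\bar\theta_j|\le U_2^{-(s+1+j)}\,W\big((1-\delta)N\big)^{-(s+1+j-\delta)+o(1)} .$$
Finally, $\sqrt{\log n}\;W(\frac12\log n)=V_n^{1+o(1)}$, and $\delta$ is arbitrary. ∎

### 7.2. Proof of Theorem 2

Fix $j$ and $\delta\in(0,1/4)$. Now put
$$N=(\tfrac12+\delta)\log n,\qquad U=N^{1/2+2\delta},\qquad D=CN^{1/2-\delta}.$$
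Let $F$ be $(N,s+1+\delta)$-admissible and real on the real axis. We construct two triplets in $\mathcal T_s$ whose parameters $\theta_j$ differ by at least $cU^{-(s+1+j)}|F(j)|$, while the total variation distance between the laws of the sample tends to zero. The theorem then follows from Lemma 3(i) and Le Cam's two-point argument, since $\delta$ is arbitrary.

**1. The two models.** Let $Q(z)=\exp\{-(z+s+2)^{1/(1+\delta)}\}$ and
$$g(y)=\frac1{2\pi i}\int_{\operatorname{Re}z=3}\frac{F(z)Q(z)}{z-j}\,y^z\,dz,\qquad y>0 .$$
Moving the contour to the right shows that $g=0$ on $(0,1]$. Moving it to $\operatorname{Re}z=-s-1-\delta$ gives $g(y)=F(j)Q(j)y^j+r(y)$, with
$$|r^{(m)}(y)|\le C^{m+1}m^{(1+\delta)m}\,y^{-s-1-\delta-m},\qquad y\ge1,\ m\ge0 .$$
Extend $i^jr$ to $\mathbb R$ by Hermitian symmetry. The extension is smooth, since it equals $-F(j)Q(j)(iy)^j$ on $[-1,1]$. It is the Fourier transform of a real function $\eta_0$ with
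$$\|\eta_0^{(s)}\|_\infty\le C,\qquad |x^m\eta_0(x)|\le C^{m+1}m^{(1+\delta)m}.$$

The first triplet is $(0,\sigma^\circ/2,\nu_0)$, with $\nu_0(x)=c_1(1+x^2)^{-2}$. The second is obtained by adding to its exponent the Hermitian function
$$\psi(y)=c_2U^{-s-1}i^jg(y/U),\qquad y>0 .$$
This adds $\eta(x)=c_2U^{-s}\eta_0(Ux)$ to the Lévy density. It changes $\theta_j$ by a fixed nonzero multiple of $U^{-(s+1+j)}F(j)$, and leaves the other two parameters unchanged. If $c_1$ and then $c_2$ are small enough, then $|\eta|\le\nu_0/2$ and both triplets lie in $\mathcal T_s$.

The function $\psi$ vanishes on $[-U,U]$, and Mellin inversion gives
$$\Big|\int_0^\infty\psi(y)y^{-\mu-1}dy\Big|\le Ce^{-N}U^{-\mu},\qquad \mu\in\Lambda . \tag{10}$$
Moreover, for $0\le m\le2N$,
$$\int|x|^m|\eta(x)|\,dx\le CD^m,\qquad |\psi^{(m)}(y)|\le CD^m(1+|y|)^{(2-m)_+}. \tag{11}$$
We join the two triplets by a line segment with parameter $h\in[0,1]$.

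**2. Reduction to independent vectors.** Write $L=\sigma_*B+L'$, where $B$ is a Brownian motion independent of $L'$ and $\sigma_*=\sigma^\circ/4$. The sampled moving average of $\sigma_*B$ has spectral density
$$\frac{\sigma_*^2}{2\pi}\sum_m|\hat K(y+2\pi m)|^2\ge c,\qquad |y|\le\pi,$$
because $\hat K(y)=\Gamma(1-\beta)(\kappa-iy)^{\beta-1}$. Its covariance matrix therefore dominates $\sum_{l\ge0}\tau_l^2$ times the identity, where $\tau_l=\tau e^{-\kappa l/2}$ and $\tau>0$ is a sufficiently small constant.

With independent standard normal variables $\xi_{m,l}$, set
$$X_{m,l}=\xi_{m,l}+\tau_l^{-1}\int_{m-1}^mK(m+l-t)\,dL'_t,\qquad -n<m\le n,\quad 0\le l<2n .$$
The $2n$ vectors $X_m$ are i.i.d. Jointly in law for $k=1,\dots,n$,
$$Z_k=\sum_{-n<m\le k}\tau_{k-m}X_{m,k-m}+\zeta_k+\int_{-\infty}^{-n}K(k-t)\,dL'_t ,$$
where $\zeta$ is an independent Gaussian vector whose law does not depend on $h$.

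The vector of the last terms is independent of the rest and has expected norm $O(e^{-\kappa n})$. Since $Z_k$ contains the noise $\tau\xi_{k,0}$, deleting these terms changes the law by $o(1)$ in total variation. So it suffices to compare the laws of $(X_m)_{-n<m\le n}$.

**3. Expansion of the density.** Let $\phi$ denote the standard normal density in any dimension. Write $\mathbf y=(y_0,\mathbf y')\in\mathbb R\times\mathbb R^{2n-1}$, and put
$$\mathbf k(t)=\big(K(t+l)/\tau_l\big)_{1\le l<2n}.$$
This vector is holomorphic and bounded on $\operatorname{Re}t\ge-1/2$, uniformly in $n$. The density of $X_m$ is $P_h=\phi*\Pi_h$, where $\Pi_h$ is the law of $\int_0^1(K(t)/\tau,\mathbf k(t))\,dL'_t$.

Let $\mathcal D$ be the difference of the two generators at the origin, so that $\mathcal D_x[e^{iyx}]=\psi(y)$. Comparing Fourier transforms shows that $\partial_hP_h=q*\Pi_h$ in $L^1$, where
$$q(\mathbf y)=\int_0^1\mathcal D_x\big[\phi(y_0-xK(t)/\tau)\,\phi(\mathbf y'-x\mathbf k(t))\big]\,dt .$$

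Let $\|\cdot\|$ be the norm of $L^2(\phi(\mathbf y')d\mathbf y')$. The Hermite polynomials $e_l(t)=(-\mathbf k(t)\cdot\nabla)^l\phi/\phi$ satisfy $\|e_l(t)\|=\sqrt{l!}\,|\mathbf k(t)|^l$, also for complex $t$. Expand $\phi(\mathbf y'-x\mathbf k(t))$ in $x$, keeping the terms of degree below $m=\lceil N\rceil$. On the remainder, $\mathcal D$ acts as integration against $\eta$. By (11),
$$q=\phi(\mathbf y')A(\mathbf y)+q_1,\qquad \|q_1\|_1\le(CD)^m/\sqrt{m!}=o(1/n).$$
The Fourier transform of $A$ in $y_0$ is $e^{-u^2/2}I(u/\tau)$, where
$$I(u)=\sum_{l<m}\frac{(-i)^l}{l!}\int_0^1\psi^{(l)}(uK(t))\,e_l(t)\,dt .$$

Put $J=\lceil p\rceil-1$. Then $2\le J<p$ and $2J\ge p+1$. Since $K\in L^J$, the function $I$ is $J$ times continuously differentiable. By (11), it and these derivatives have norms at most $(1+u^2)e^{CD^2}$.

For $0<u\le cU$ there is a much better bound. Substitute $y=uK(t)$; only $y\ge U$ contributes. On this range $t=T(w)$, where $w=(u/y)^p$ and $T$ is the local inverse of $te^{p\kappa t}$ at $0$. By Cauchy's estimates,
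$$pwT'(w)\,e_l(T(w))=\sum_{k\ge1}b_{kl}w^k,\qquad \|b_{kl}\|\le C^{k+l}\sqrt{l!}.$$
Integrate by parts $l$ times. The boundary terms vanish by (11), because $p>2$. We obtain
$$I(u)=\sum_{k\ge1}u^{kp}\sum_{l<m}(-i)^l\,b_{kl}\binom{kp+l}{l}\int_0^\infty\psi(y)y^{-kp-l-1}dy .$$
By (10), the coefficient of $(u/U)^{kp}$ has norm at most
$$C^ke^{-N}\sum_{l<m}(C\sqrt l/U)^l\le C^{k+1}e^{-N}.$$
So $I$ and its first $J$ derivatives are $O(e^{-N})$ for $|u|\le cU$; here we use $I(-u)=\overline{I(u)}$. Since $e^{-cU^2+CD^2}=o(e^{-2N})$, Plancherel's identity gives
$$\int(1+|y_0|)^{2J}\,\|A(y_0,\cdot)\|^2\,dy_0\le Ce^{-2N}. \tag{12}$$

**4. The total variation distance.** Put $S(\mathbf y')=\sup_{0\le t\le1}|\mathbf y'\cdot\mathbf k(t)|$. Then
$$S\le|\mathbf y'\cdot\mathbf k(0)|+\int_0^1|\mathbf y'\cdot\mathbf k'(t)|\,dt,$$
so $S$ is sub-Gaussian under $\phi$, uniformly in $n$. Let $q_0=\phi(\mathbf y')A\,1_{\{S\le N^{2/3}\}}$. By (12) and the Cauchy–Schwarz inequality,
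$$\|q-q_0\|_1\le\|q_1\|_1+Ce^{-cN^{4/3}}=o(1/n).$$

Let $\mathfrak m$ be the image of the measure $c\,dx\,dt$ on $[-1,1]\times(0,1)$ under the map $(x,t)\mapsto x(K(t)/\tau,\mathbf k(t))$, and let $|\mathfrak m|$ be its mass. The set where $|y_0-xK(t)/\tau|\le1$ has area at least
$$\int_0^1\frac{2\tau}{K(t)}\,1_{\{K(t)\ge\tau(1+|y_0|)\}}\,dt\ge c(1+|y_0|)^{-p-1}.$$
Therefore
$$(\phi*\mathfrak m)(\mathbf y)\ge c\,(1+|y_0|)^{-p-1}\,\phi(\mathbf y')\,e^{-S(\mathbf y')}. \tag{13}$$

All Lévy densities on the segment exceed $c$ on $[-1,1]$. Hence
$$\Pi_h=\Pi_h'*e^{-|\mathfrak m|}\sum_{l\ge0}\mathfrak m^{*l}/l!$$
for some probability measure $\Pi'_h$. Pair the $l$-th term of $q_0*\Pi_h$ with the $(l+1)$-th term of $P_h$, and apply the Cauchy–Schwarz inequality. With (12) and (13), this gives
$$\mathcal I_h:=\int\frac{(q_0*\Pi_h)^2}{P_h}\le e^{-|\mathfrak m|}\sum_{l\ge0}\frac{(l+1)|\mathfrak m|^l}{l!}\int\frac{q_0^2}{\phi*\mathfrak m}\le Ce^{-2N+N^{2/3}}=o(1/n).$$

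Since $\int q=0$, the variable $(q_0*\Pi_h/P_h)(X_1)$ has mean at most $\|q-q_0\|_1$ in modulus. Its second moment is $\mathcal I_h$. Consequently,
$$\big\|\partial_hP_h^{\otimes2n}\big\|_1\le4n\|q-q_0\|_1+\sqrt{2n\,\mathcal I_h}\longrightarrow0$$
uniformly in $h$. Integration over $h$ completes the proof. ∎

### 7.3. Proof of Theorem 3

We have $Z_0/\tau\overset{d}{=}\xi+\int_0^\infty\tau^{-1}K(t)\,dL'_t$, where now $\tau=\sigma_*\|K\|_2$. So Steps 3 and 4 of Section 7.2 apply directly, with no coordinates $\mathbf y'$ and with
$$I(u)=\int_0^\infty\psi(uK(t))\,dt .$$
The integrand vanishes for $t>C\log(2+|u|)$, so the longer range of integration does not affect (12). Only the term $l=0$ occurs, and hence (10) is needed only for $\mu=kp$.

It therefore suffices that $|F|\le e^{-N}$ on these points. With $x_0=s+1+\delta$, take
$$F(z)=e^{-z-x_0}\prod_{1\le k\le N/p}\frac{kp-z}{kp+z+2x_0}.$$
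Then $F(j)\asymp N^{-2\beta(j+x_0)}$, which gives the claim. ∎

## Appendix. Some auxiliary results

**Lemma 1.** *For sufficiently small $u/y>0$ and $v/y\ge0$, the unique positive solution of $f_{u,v}(t)=y$ is given by (3), and $c^{k+l}\le|c_{kl}|\le C^{k+l}$.*

*Proof.* Uniqueness holds because $f_{u,v}$ is strictly decreasing. With $w=(u/y)^p$ and $\xi=v/y$, the equation reads
$$t=w\,e^{-p\kappa t}\big(1-\xi K(1+t)\big)^{-p}.$$
Its solution is holomorphic near $(w,\xi)=(0,0)$, which gives the upper bound. By Lagrange inversion,
$$c_{kl}=\frac{e^{-\kappa l}}{k}\binom{kp+l-1}{l}\,[t^{k-1}]\ e^{-(kp+l)\kappa t}(1+t)^{-\beta l}.$$
The Taylor coefficients of both factors alternate in sign, so there is no cancellation. Thus $|c_{kl}|\ge e^{-\kappa l}(kp\kappa)^{k-1}/k!\ge c^{k+l}$. ∎

**Lemma 2.** *In the terminology of Section 7.1, let $f$ be holomorphic on $\operatorname{Re}\zeta<0$, moderate on each fixed half-strip $|\operatorname{Im}\zeta|\le\Theta$, and small on the negative axis. Then $f$ is small for $\operatorname{Re}\zeta\le\log\rho$, $|\operatorname{Im}\zeta|\le2\pi$. In particular, a moderate holomorphic function in the unit disc that is small on $(0,1)$ is small in the disc of radius $\rho$.*

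*Proof.* In the half-strips $0<\pm\operatorname{Im}\zeta<\Theta$, the harmonic measure of the negative axis at these points is at least $1-2\pi/\Theta-o(1)$. Apply the two-constants theorem, and then let $\Theta\to\infty$. The last statement follows by the substitution $z=e^\zeta$. ∎

In the next proof, the Blaschke products are the classical tool for Müntz's theorem [5]. The choice of their zeros follows the idea of constrained equilibrium measures due to Rakhmanov [11]. The small-divisor estimate is a version of Lemma 2.5 of Coman and Poletsky [6], who study exponential sums with exponents of the same form.

**Lemma 3.** *Let $W(N)=N^{2b}$ if $\beta=b/d$ in lowest terms, and $W(N)=\exp(2\sqrt{\beta N})$ if $\beta$ is irrational. Fix $x_0>0$ and $j\in\{0,1,2\}$, and let $N\to\infty$.*

*(i) There are $(N,x_0)$-admissible functions $F$, real on the real axis, with $F(j)\ge W(N)^{-(j+x_0)-o(1)}$.*

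*(ii) If $\beta$ is rational or satisfies (D), then $\mathcal E_j(N,x_0)\le W(N)^{-(j+x_0)+o(1)}$.*

*Proof.* **1. Blaschke products.** Shift the variable by $x_0$. We then work in $\operatorname{Re}z\ge0$, with the set $\Lambda'=\Lambda+x_0$ and the point $w=j+x_0<\min\Lambda'$. For a finite set $S\subset\Lambda'$, put
$$B(z)=\prod_{\mu\in S}\frac{\mu-z}{\mu+z},\qquad P(\mu)=\sum_{\mu'\in S\setminus\{\mu\}}\log\frac{\mu+\mu'}{|\mu-\mu'|}.$$
Since $\sum_{\Lambda'}\mu^{-3}<\infty$,
$$\log B(w)=-2w\sum_{\mu\in S}\mu^{-1}+O(1). \tag{14}$$
If $F$ is admissible, the function
$$\frac{F(z)}{B(z)}-\sum_{\mu\in S}\frac{F(\mu)}{B'(\mu)(z-\mu)}$$
is bounded and holomorphic, and $|B'(\mu)|=e^{-P(\mu)}/(2\mu)$. The maximum principle gives
$$|F(w)|\le B(w)\Big(1+Ce^{-N}\sum_{\mu\in S}e^{P(\mu)}\Big). \tag{15}$$

**2. Rational $\beta$.** Here $\Lambda$ consists of all but finitely many positive multiples of $1/b$. For (i), take $S=\Lambda'\cap(0,N]$ and $F=Be^{-z}$. For (ii), take $S=\Lambda'\cap(0,N/\log^2N]$, so that $P(\mu)\le C|S|\log N=o(N)$. In both cases (14) gives $B(w)=N^{-2bw+o(1)}$, and (ii) follows from (15).

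**3. The equilibrium density.** Let $f(t)=t-\sqrt{(t^2-1)_+}$ for $t>0$, and
$$k_\epsilon(x,t)=\int_{|x-t|}^{x+t}1_{\{r>\epsilon\}}\frac{dr}r,\qquad \mathcal V(x)=\int_0^\infty k_0(x,t)f(t)\,dt .$$
The function $z-\sqrt{z^2-1}$ belongs to the Hardy space $H^2$ of the upper half-plane. On the boundary, its real part is the odd extension of $f$, and its imaginary part is $-\sqrt{(1-x^2)_+}$. Hence
$$\mathcal V'(x)=\mathrm{p.v.}\!\int_{\mathbb R}\frac{f(t)}{t-x}\,dt=\pi\sqrt{(1-x^2)_+}.$$
Since $\mathcal V(0)=0$, it follows that
$$\mathcal V\le\frac{\pi^2}4,\qquad \mathcal V=\frac{\pi^2}4\ \text{ on }[1,\infty),\qquad \int_0^\infty\frac{f(t)}t\,dt=\frac\pi2 . \tag{16}$$

Let $\beta$ be irrational. The numbers $kp+l$ are distinct, so $\Lambda'$ has $\beta x^2/2+O(x)$ points below $x$. Fix $T>1$ and let $a\to\infty$. We have $f(t)\le t$, with equality on $[0,1]$. So by thinning $\Lambda'$ on short subintervals, we can choose sets $S$ with
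$$\Lambda'\cap(0,a]\subset S\subset\Lambda'\cap(0,Ta]$$
such that
$$\frac1{\beta a^2}\sum_{\mu\in S}\delta_{\mu/a}\longrightarrow f(t)1_{[0,T]}(t)\,dt\quad\text{weakly}. \tag{17}$$
By (14), (17) and the counting bound near zero,
$$\log B(w)=-2w\beta a\Big(\int_0^T\frac{f(t)}t\,dt+o(1)\Big). \tag{18}$$
For $\epsilon>0$ the kernel $k_\epsilon$ is continuous. So the integrals of $k_\epsilon(x,\cdot)$ against the measures (17) converge locally uniformly in $x$.

**4. Proof of (i) for irrational $\beta$.** Choose $a$ with $\beta\pi^2a^2/4=N$, so that $\pi\beta a=2\sqrt{\beta N}$. Fix $\delta\in(0,1)$ and set $F=Be^{-\delta az}$.

This function vanishes on $\Lambda'\cap(0,a]$. On $[2a/\delta,\infty)$ it is at most $e^{-2a^2}\le e^{-N}$ in modulus. By (16) and Dini's theorem,
$$\int_0^Tk_{1/T}(x,t)f(t)\,dt\to\frac{\pi^2}4\qquad(T\to\infty)$$
uniformly on $[1,2/\delta]$. Hence, for large $T$ and then large $a$,
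$$-\log|F|\ge\beta a^2(\pi^2/4-\delta)+\delta a^2\ge N\qquad\text{on }[a,2a/\delta].$$
So $F$ is admissible. By (16) and (18), $\log F(w)\ge-w(\pi\beta+\delta+o(1))a$. Let $\delta\to0$.

**5. Proof of (ii) for irrational $\beta$.** First, (D) implies
$$\sum_{k\le x}\log\big(1/\langle kp\rangle\big)=o(x^2). \tag{19}$$
To see this, suppose that $k,k'\le x$ and $\langle kp\rangle,\langle k'p\rangle<1/(2x)$. Let $m,m'$ be the integers nearest to $kp,k'p$. Then $|mk'-m'k|<1$, so $m/k=m'/k'$. Thus all such $k$ are multiples of a single integer $q\le x$, and $\langle kp\rangle\ge\langle qp\rangle$. The sum in (19) is therefore at most
$$x\log(2x)+(x/q)\log(1/\langle qp\rangle)=o(x^2).$$

Now fix $\epsilon\in(0,1)$ and let $\mu=kp+l+x_0\in S$. We have $k_0\le k_\epsilon+\log^+(\epsilon/|x-t|)$. So (16) and (17) give
$$P(\mu)\le\beta a^2\Big(\frac{\pi^2}4+o(1)\Big)+\sum_{\mu'\in S\setminus\{\mu\}}\log^+\frac{\epsilon a}{|\mu-\mu'|}.$$
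Split $S$ into at most $Ta$ progressions of step $1$, indexed by $k'$. For $k'\ne k$, the point nearest to $\mu$ contributes at most $\log a+\log(1/\langle(k-k')p\rangle)$. In each progression, the remaining points other than $\mu$ lie at distances at least $\frac12,1,\frac32,\dots$ from $\mu$, and together contribute at most $2\epsilon a$.

By (19), the last sum is at most $2T\epsilon a^2+o(a^2)$. Since $\epsilon$ is arbitrary,
$$\max_SP\le(1+o(1))\,\beta\pi^2a^2/4 .$$
Choose $a$ with $\beta\pi^2a^2/4=(1-1/T)N$. Then (15) gives $|F(w)|\le2B(w)$ for large $N$. Apply (18) and let $T\to\infty$. ∎

**Remark.** Condition (D) cannot simply be dropped. Suppose that $\beta$ is irrational and $\langle qp\rangle\le e^{-q^3}$ for infinitely many $q$. For such $q$, take $N\le q^3/2$ with $N\sim q^3/2$. Let $B$ have its zeros at the multiples of $1/q$ in $[(p+2)/2,N+1]$, shifted by $x_0$.

Every point of $\Lambda'\cap(0,N]$ lies within $Ne^{-2N}$ of a zero. Hence $F=Be^{-z}$ is admissible, and $F(w)\ge N^{-Cq}$. By Section 7.2, along a subsequence no estimator converges faster than $\exp\{-C(\log n)^{1/3}\log\log n\}$.
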